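# Exact Posterior Contraction Exponents in Gaussian Process Binary Regression with Generalized Extreme Value Links

Claude

*Autonomous unpublished manuscript*

## Summary

Li et al. (2016) model a binary response by passing a squared exponential Gaussian process through a generalized extreme value link of unknown shape, with inverse-gamma priors on the variance and the length-scales. Their theorem asserts posterior consistency, without a rate, for continuous response functions bounded away from zero and one. For the same prior we determine the worst-case Hellinger contraction rate, up to logarithmic factors, when the true latent function lies in an anisotropic Hölder class and the prior density is positive at the true shape. The response function may equal zero or one on whole regions. The exponent has two phase transitions, one at shape −1/2 and one in the balance of the smoothness indices. The upper bound holds for every design with one or two covariates. With more covariates it holds for random designs under which the response function is nonconstant on the absolutely continuous part of the design. The lower bound holds for design densities bounded below. Under the design conditions of the upper bound, we also show that prior mass alone gives a contraction rate for any measurable response function. Some such condition is necessary: with three or more covariates, a counterexample shows that the consistency theorem does not hold as originally stated.

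**Keywords:** Anisotropic smoothness; Effective dimension; Gaussian process; Generalized extreme value distribution; Inverse-gamma prior; Posterior contraction rate

## 1. Introduction

The probability of a binary event often depends nonlinearly on covariates, and it can behave quite differently near zero and near one. The GP-GEV model of Li et al. (2016) addresses both features. It combines a Gaussian process (GP) prior on a latent function with the generalized extreme value (GEV) link of Wang and Dey (2010).

Their attention experiment shows what a theory for this model should cover. There is one covariate, the shape parameter is estimated at about −0.87, and the last stretch of trials contains no successes. A negative shape allows the response probability to vanish on an interval. Their consistency theorem excludes this case, and it does not say how fast the posterior learns in the cases it includes.

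Three lines of earlier work are relevant. The first concerns consistency. Ghosal and Roy (2006) treat a known link and a response function bounded away from zero and one, under tail conditions on the hyperpriors. Their Remark 1 observes that the conjugate inverse-gamma prior on the variance is too heavy-tailed for their argument. For priors on step functions, Diaconis and Freedman (1993) and Coram and Lalley (2006) identified the special role of a response function equal to the prior mean.

The second line concerns rates. With a logistic or probit link, a fixed variance and a tailored bandwidth prior, van der Vaart and van Zanten (2009) obtain adaptive, nearly minimax rates for Hölder latent functions. Bhattacharya et al. (2014) handle anisotropy with a specially designed dependent prior on the bandwidths, and Tang et al. (2024) handle designs of low intrinsic dimension. Castillo and Randrianarisoa (2024) allow independent length-scale priors in Gaussian regression, using either a tempered posterior or a suitable prior on the noise variance. None of these results covers a heavy-tailed process variance together with an unknown link that attains zero or one.

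The third line gives lower bounds for particular priors by showing that a neighborhood of the truth has too little prior mass (Castillo, 2008; Bhattacharya et al., 2014). We use the same principle.

Our contribution is to find matching upper and lower exponents for the GP-GEV prior as proposed, with the ordinary posterior, under the design conditions in Section 2. The main obstacle is the variance. It can be exponentially large on events whose prior probability cannot be neglected, so the usual sup-norm sieves are too big. We count instead the patterns in which the process crosses finitely many thresholds. The count rests on a doubling inequality for the effective dimension of a Gaussian kernel matrix. Unlike worst-case bounds over designs (Janz et al., 2026), it compares two precision levels on the same arbitrary point set. To our knowledge it is new.

Section 2 gives the model and the results, and Section 3 discusses their limits. Proofs are in Appendices A–D.

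## 2. The GP-GEV Model and Its Posterior

### 2.1 Model and Priors

Covariates lie in $[0,1]^k$. Any bounded set can be placed in this cube by a translation and a dilation, which change only the rate parameters of the priors below. The responses $Y_i$ are independent Bernoulli$(p(X_i))$ given the covariates, where

$$p(x)=H_\xi(w(x)),\qquad H_\xi(w)=1-\exp\{-(1-\xi w)_+^{-1/\xi}\},\qquad H_0(w)=1-\exp(-e^w).$$

Put $A_d=\beta_d^{-1/2}$ and $w=\sqrt\alpha\,W_A$, where $W_A$ is a centered GP with covariance

$$K_A(x,x')=\exp\Big\{-\sum_{d=1}^kA_d^2(x_d-x_d')^2\Big\}.$$

Under the prior $\Pi$, the components of $\theta=(\alpha,\beta_1,\dots,\beta_k,\xi)$ are independent. The variance $\alpha$ and the length-scales $\beta_d$ are inverse-gamma with arbitrary positive parameters, and $\xi$ has a proper prior $\Pi_\xi$.

Let $p_0$ be the true response function and $\mathcal D_n$ the data. In a random design the $X_i$ are i.i.d. with law $Q$. In a fixed design, $Q$ denotes their empirical distribution. For $a,b\in[0,1]$ let

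$$h^2(a,b)=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2,$$

and for functions let $h_Q^2(p,p_0)=\int h^2(p(x),p_0(x))\,Q(dx)$. Since $\int|p-p_0|\,dQ\le h_Q(p,p_0)$, our upper bounds also hold in the distance used by Li et al. (2016).

**Condition (D)**—Either (i) $k\le2$, with any fixed or random design; or (ii) the design is random, and $p_0$ is not almost everywhere constant with respect to the absolutely continuous part of $Q$.

### 2.2 The Contraction Exponent

Let $s=(s_1,\dots,s_k)\in(0,\infty]^k$, with coordinates labeled so that $s_1=\min_ds_d<\infty$. The class $C^s$ consists of the functions whose restrictions to lines parallel to the $d$th axis have uniformly bounded Hölder norm of order $s_d$, for each $d$. The value $s_d=\infty$ means that the function does not depend on $x_d$. For a true shape $\xi_0$, define

$$S=\sum_{d=1}^k\frac1{s_d},\qquad \gamma=\max\Big(S,\ \frac1{s_1}+\frac S2\Big),\qquad \kappa=\max(1,-2\xi_0),\qquad \rho=\frac1{2+\kappa\gamma}.$$

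**Theorem 1**—Suppose that $\Pi_\xi$ has a continuous density which is positive at $\xi_0$.

(a) If $p_0=H_{\xi_0}(w_0)$ with $w_0\in C^s$, and (D) holds, then for some constant $C$,

$$\Pi\big(h_Q(p,p_0)>Cn^{-\rho}(\log n)^{k+1}\mid\mathcal D_n\big)\to0\quad\text{almost surely}.$$

(b) Suppose that the design is random with a density bounded below on $[0,1]^k$. There are a nonconstant $p_0=H_{\xi_0}(w_0)$ with $w_0\in C^s$, and a constant $C$, such that

$$\Pi\big(h_Q(p,p_0)\le n^{-\rho}(\log n)^{-C}\mid\mathcal D_n\big)\to0\quad\text{almost surely}.$$

**Remark 1**—The prior uses neither $s$ nor $\xi_0$. The function $p_0$ may equal zero on a region if $\xi_0<0$, and one on a region if $\xi_0>0$. These are the flat tails left out by Remark 1 of Li et al. (2016). With their normal prior on $\xi$ and under (D), part (a) covers every $p_0\in C^s$ with $0<p_0<1$, by taking $\xi_0=0$. It also covers every $p_0\in C^s$ with $0\le p_0<1$, by taking $\xi_0=-1$ and $w_0=-1-\log(1-p_0)$. The threshold $-1/2$ is familiar from parametric extreme value theory (Smith, 1985).

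**Remark 2**—For the uniform design and a large ball of $C^s$, the minimax exponent is $1/(2+\kappa S)$, by the standard arguments (see Birgé, 1986). Indeed, the ball has sup-norm entropy of order $\delta^{-S}$, and a latent error $\delta$ causes a Hellinger error at most $C\delta^{1/\kappa}$. Assouad's lemma, with order $\delta^{-S}$ bumps of height $\delta$ placed at the base level used in Appendix C.2, gives the converse. Hence the GP-GEV posterior attains the minimax exponent **if and only if**

$$\frac1{s_1}\le\sum_{d\ge2}\frac1{s_d}.$$

In particular, it never does so with a single relevant covariate. Table 1 gives examples.

**Table 1.** Exponents for the uniform design.

| Smoothness | Shape | GP-GEV posterior | Minimax |
|---|---|---|---|
| $k=1$, order $s$ | $\xi_0\ge-1/2$ | $2s/(4s+3)$ | $s/(2s+1)$ |
| $k=1$, order $s$ | $\xi_0=-1$ | $s/(2s+3)$ | $s/(2s+2)$ |
| $k\ge2$, all orders $s$ | any | $s/(2s+\kappa k)$ | $s/(2s+\kappa k)$ |
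| $k=2$, orders $(1,3)$ | $\xi_0\ge-1/2$ | $3/11$ | $3/10$ |

The intuition for $\gamma$ is as follows. Suppose that $m_d$ oscillations are needed along axis $d$, and let $M=\prod m_d$. A variance of order $e^L$ allows $A_1$ to be as small as $m_1/\sqrt L$. The cost in log prior mass is then $m_1^2/L$ for the length-scale and $ML$ for the path. The minimum of their sum over $L\ge1$ has order $\max(M,m_1\sqrt M)$.

### 2.3 General Rates and Posterior Consistency

Part (a) follows from a result that needs no smoothness. With $0/0=0$, put

$$\mathcal B(\epsilon)=\Big\{p:\int\frac{(p-p_0)^2}{p(1-p)}\,dQ\le\epsilon^2\Big\}.$$

**Theorem 2**—Let $\Pi_\xi$ be arbitrary, let $p_0:[0,1]^k\to[0,1]$ be measurable, and assume (D). There are constants $C,\epsilon_0>0$ with the following property. If $n\ge2$, $\epsilon\le\epsilon_0$, $n\epsilon^2\ge2\log n$ and $\Pi(\mathcal B(\epsilon))\ge e^{-n\epsilon^2}$, then

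$$E_0\,\Pi\big(h_Q(p,p_0)>C\epsilon\{\log(1/\epsilon)\}^{(k+1)/2}\mid\mathcal D_n\big)\le Ce^{-n\epsilon^2}.$$

For $k\le2$ the constants depend only on the prior.

The loss is logarithmic in $1/\epsilon$ and not in $n$, so $\epsilon$ can be held fixed.

**Corollary 1**—Assume (D). Let $p_0$ take values in $[0,1]$, and let it be measurable for a random design or continuous for a fixed design. Then $\Pi(h_Q(p,p_0)>\varepsilon\mid\mathcal D_n)\to0$ almost surely for every $\varepsilon>0$.

Condition (D) cannot simply be dropped.

**Theorem 3**—Let $k\ge3$. For every prior of Section 2.1, there are a random design $Q$ and a continuous $p_0$ with values in $[1/2,3/4]$ such that

$$\Pi\Big(\int|p-p_0|\,dQ<0.01\ \Big|\ \mathcal D_n\Big)\to0\quad\text{in probability}.$$

**Remark 3**—Thus Theorem 1 of Li et al. (2016), as stated in their main text for arbitrary $Q$, fails when $k\ge3$. One repair is to put the inverse-gamma priors on $\beta_d^{k/2}$, the power used by van der Vaart and van Zanten (2009). Theorem 2 and Corollary 1 then hold for all $k$ without (D); see Appendix B.

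## 3. Conclusion and Discussion

The worst-case rate of the GP-GEV posterior is governed by two quantities. The factor $\kappa$ reflects how abruptly the link reaches zero, and it affects every estimator. The excess of $\gamma$ over $S$ is due to the prior. A large process variance partly compensates for the small prior probability of short length-scales, but a polynomial loss remains when one covariate dominates the roughness.

We have not determined the logarithmic factors. The lower bound concerns one function in each class, and other functions may be learned faster. For the original prior with $k\ge3$, our positive results cover neither fixed designs nor response functions that are constant on the absolutely continuous part of the design.

## Appendix A. Threshold Patterns of the Process

Throughout, $c$ and $C$ are positive constants that may change from line to line. Given points $x_1,\dots,x_n$, with repetitions allowed, we also write $K_A$ for the kernel matrix. Comparing spectral densities, as in Lemma 4.7 of van der Vaart and van Zanten (2009), gives

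$$K_A\preceq b^kK_{A'}\quad\text{if }A\le A'\le bA\text{ coordinatewise}.\tag{1}$$

The effective dimension is $\mathcal N_A(\lambda)=\operatorname{tr}\{K_A(K_A+\lambda\,\mathrm{Id})^{-1}\}$.

**Lemma 1**—For any points, any $\lambda>0$ and any integer $q\ge1$,

$$\mathcal N_{\sqrt qA}(\lambda^q)\le q^{k+1}\mathcal N_A(\lambda).$$

*Proof.* Let $\mathcal F_q$ be the Fock space of entire functions on $\mathbb C^k$, with $\|f\|_q^2=(q/\pi)^k\int|f(z)|^2e^{-q|z|^2}dz$. Its reproducing kernel $e^{qz\cdot\bar z'}$ is the $q$th power of that of $\mathcal F_1$. The theorem on products of reproducing kernels (Aronszajn, 1950) therefore gives $\|f^q\|_q\le\|f\|_1^q$.

Let $e_z\in\mathcal F_q$ be the unit vector with $\langle f,e_z\rangle=f(z)e^{-q|z|^2/2}$. Put $u_i=(\sqrt2A_dx_{i,d})_d$ and $T_q=\sum_ie_{u_i}\otimes e_{u_i}$. The Gram matrix of the $e_{u_i}$ is $K_{\sqrt qA}$, so $T_q$ has the same nonzero eigenvalues as this matrix. Define

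$$G_q(z)=\langle(\mathrm{Id}+\lambda^{-q}T_q)^{-1}e_z,e_z\rangle=\sup_{f\ne0}\frac{|f(z)|^2e^{-q|z|^2}}{\|f\|_q^2+\lambda^{-q}\sum_i|f(u_i)|^2e^{-q|u_i|^2}}\in[0,1].$$

Every positive operator $T$ of finite rank satisfies $\operatorname{tr}T=(q/\pi)^k\int\langle Te_z,e_z\rangle dz$, since for rank one this is the definition of the norm. Hence

$$\mathcal N_{\sqrt qA}(\lambda^q)=(q/\pi)^k\int\{1-G_q(z)\}\,dz.$$

Insert $f^q$, with $f\in\mathcal F_1$, in the supremum, and use $\sum a_i^q\le(\sum a_i)^q$ for $a_i\ge0$. This gives $G_q\ge G_1^q$, so $1-G_q\le q(1-G_1)$. Integration completes the proof. ∎

About any center $x^0$ the process has the expansion

$$W_A(x)=\sum_{\nu\in\mathbb N_0^k}Z_\nu\prod_d\phi_{\nu_d}(A_d(x_d-x_d^0)),\qquad\phi_j(u)=e^{-u^2}\frac{(\sqrt2u)^j}{\sqrt{j!}}.\tag{2}$$

The $Z_\nu$ are independent standard normal variables. They are linear functionals of $W_A$, so the coefficients for different centers are jointly Gaussian. The numbers $\phi_j(u)^2$ are Poisson$(2u^2)$ probabilities, and Chernoff's bound gives

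$$\sum_{i\ge j}\phi_i(u)^2\le e^{4u^2-j}.\tag{3}$$

**Lemma 2**—Let $x_1,\dots,x_n\in[0,1]^k$ and $L\ge1$. The number of eigenvalues of $K_A$ above $e^{-L}$ is at most $C\prod_d(A_d\sqrt L+L)+kne^{-L}$. If the points lie on $n'$ lines parallel to axis $d$, it is also at most $Cn'(A_d\sqrt L+L)+ne^{-L}$.

*Proof.* Cut axis $d$ into $\lceil A_d/\sqrt L\rceil$ equal intervals. On each resulting cell, truncate (2) to $\max_d\nu_d<\lceil6L\rceil$. By (3), the remainder has variance at most $ke^{-2L}$. The truncated vector lies in a fixed space of dimension $R\le C\prod_d(A_d\sqrt L+L)$. Hence the eigenvalues after the $R$th sum to at most $kne^{-2L}$, which proves the first bound. For the second, apply the one-dimensional construction on each line. ∎

For thresholds $t_1\le\dots\le t_N$, define the label $J(v)=\#\{l:t_l\le v\}$.

**Lemma 3**—There are $C_*,c_*>0$, depending only on $k$, with the following property. Let $1\le r\le n$, $\ell=\log(enN/r)$, $L\ge C_*\ell$ and $B\in(0,\infty)^k$. Suppose that $K_{4B}$ has at most $r$ eigenvalues above $e^{-L}$. Then there is a list $\mathcal L\subset\{0,\dots,N\}^n$ with $|\mathcal L|\le e^{15r\ell}$ such that, for all $B\le A\le2B$ and all $t\in\mathbb R$,

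$$P\big\{(J(W_A(x_i)+t))_{i\le n}\notin\mathcal L\big\}\le2e^{-c_*rL}.$$

*Proof.* Put $L_j=2^jL$, $r_j=2^{-j}r$ and $\delta_j=e^{-L_j/4}$. Call $I\subset\{1,\dots,n\}$ *$j$-small* if the submatrix of $K_{4B}$ indexed by $I$ has at most $r_j$ eigenvalues above $e^{-L_j}$. Let $E_{I,j}\subset\mathbb R^I$ be the span of the corresponding eigenvectors. The full index set $I_0$ is $0$-small. A nonempty set can be $j$-small only if $r_j\ge1$, because its largest eigenvalue is at least one.

*Approximation.* Write $\omega=(W_A(x_i)+t)_i=t\mathbf 1+K_A^{1/2}Z$ with $Z$ standard normal. Since $Ee^{|Z|^2/4}=2^{n/2}$, the event $\Omega=\{|Z|^2\le4(n+rL)\}$ has probability at least $1-e^{-rL}$.

On $\Omega$, by (1), the component of $(\omega-t\mathbf 1)_I$ orthogonal to $E_{I,j}$ has squared norm at most $4^{k+1}(n+rL)e^{-L_j}$, simultaneously for all $I$ and $j$. The number of its coordinates exceeding $\delta_j$ in absolute value is at most

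$$4^{k+1}r(e^\ell+L)e^{-L_j/2}\le r_j$$

if $C_*$ is large. Thus there are $I'\subset I$ with $|I'|\le r_j$, and a vector

$$v\in E_{I,j}+\mathbb R\mathbf 1+\mathbb R^{I'},\tag{4}$$

such that $|v_i-\omega_i|\le\delta_j$ for all $i\in I$.

*Coding.* Stage $j$ begins with a nonempty $j$-small set $I_j$. Choose $v$ as above and record the pairs $(J(v_i-\delta_j),J(v_i+\delta_j))$ for $i\in I_j$. If the two entries agree, they equal $J(\omega_i)$. Let $I_{j+1}$ be the set where they differ. For $i\in I_{j+1}$, the record determines a threshold $\tau_i=t_{J(v_i+\delta_j)}$ with $|\omega_i-\tau_i|\le2\delta_j$.

Stop with success if $I_{j+1}$ is empty, and with failure if it is not $(j+1)$-small. Otherwise continue. There are at most $1+\log_2r$ stages.

*Counting.* Given $I_j$, there are at most $(en/r_j)^{r_j}$ choices of $I'$. Each space in (4) has dimension at most $3r_j$, and the record is determined by at most $2nN$ affine inequalities on it. For $m\ge D$, a family of $m$ affine inequalities on a space of dimension at most $D$ has at most $(em/D)^D$ truth patterns (Sauer, 1972; Dudley, 1978). Taking $m=3nN$, we find at most $(enN/r_j)^{4r_j}$ possible records.

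Since $\sum_j4r_j(\ell+j\log2)\le14r\ell$, there are at most $e^{15r\ell}$ possible sequences of records. This collection of sequences does not depend on $A$ or $t$. Let $\mathcal L$ consist of the label vectors given by the successful ones.

*Failure.* Fix a sequence that fails at stage $j$, and restrict all matrices to its set $I_{j+1}$. With $\lambda=e^{-L_j/8}$, failure gives $\mathcal N_{4B}(\lambda^{16})\ge r_j/4$. Lemma 1 with $q=16$ then gives $\mathcal N_B(\lambda)\ge c_1r_j$, where $c_1=16^{-k-1}/4$. The weighted arithmetic-geometric mean inequality yields $1+y/\lambda\ge\lambda^{-y/(1+y)}$ for $y\ge0$. Applying it to the eigenvalues $y$ of $K_B/\lambda$, we obtain

$$\log\det(\mathrm{Id}+\lambda^{-2}K_B)\ge\mathcal N_B(\lambda)\log(1/\lambda)\ge c_1rL/8.$$

A Gaussian vector $U$ with covariance $K_A$ and any mean satisfies $Ee^{-b|U|^2/2}\le\det(\mathrm{Id}+bK_A)^{-1/2}$. Take $b=2^k\lambda^{-2}$. Then $bK_A\succeq\lambda^{-2}K_B$ by (1), and $2bn\delta_j^2=2^{k+1}ne^{-L_j/4}\le r$. By Markov's inequality,

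$$P(|\omega_i-\tau_i|\le2\delta_j\text{ for all }i\in I_{j+1})\le\exp(r-c_1rL/16).$$

Sum over the at most $e^{15r\ell}$ failing sequences and add $P(\Omega^c)$. For large $C_*$ this proves the lemma. ∎

From now on, let $V=\prod_d\lceil A_d\rceil$.

**Lemma 4**—For measurable $F:\mathbb R\to[0,1]$ and $G:[0,1]^k\to[-1,1]$, and for $\tau>0$,

$$P\Big(\int G(x)\{F(W_A(x))-EF(W_A(x))\}\,dx\ge\tau\Big)\le\exp(-2\tau^2V/4^k).$$

*Proof.* Cut axis $d$ into $\lceil A_d\rceil$ equal intervals. Take one point $x_i$ in each of the $V$ cells, at a common relative position. The row sums of their kernel matrix are at most $(\sum_{j\in\mathbb Z}e^{-j^2/4})^k\le b:=4^k$.

Theorem 1(i) of Chen et al. (2015) states that jointly Gaussian standard normal variables $U_i$ with covariance matrix $\preceq b\,\mathrm{Id}$ satisfy $E\prod f_i(U_i)\le\prod\{Ef_i(U_i)^b\}^{1/b}$ for $f_i\ge0$. Together with Hoeffding's lemma, this gives

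$$E\exp\Big[\lambda\sum_iG(x_i)\{F(W_A(x_i))-EF(W_A(x_i))\}\Big]\le e^{Vb\lambda^2/8}.$$

Average over the relative position using Jensen's inequality, and apply Markov's inequality with $\lambda=4\tau/b$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

For $t\ge1$, the inverse-gamma priors satisfy

$$\Pi(A_d>t)\le Ce^{-ct^2},\qquad\Pi(A_d<e^{-t})+\Pi(|\log\alpha|>t)\le Ce^{-ct}.\tag{5}$$

For $0<q<1$ we have $H_\xi^{-1}(q)=\int_0^ze^{-\xi v}dv$, where $z=\log\{-\log(1-q)\}$. This is nonincreasing in $\xi$. Hence $H_\xi(w)$ is nondecreasing in both $\xi$ and $w$.

Let $R_n(p)$ be the likelihood ratio of $p$ to $p_0$, and let $D_n=\int R_n\,d\Pi$. For $p\in\mathcal B(\epsilon)$, direct calculation gives $E_0R_n(p)^{-1}\le e^{n\epsilon^2}$. By Jensen's and Markov's inequalities,

$$P_0\{D_n<e^{-2n\epsilon^2}\Pi(\mathcal B(\epsilon))\}\le e^{-n\epsilon^2}.\tag{6}$$

Since $E_0R_n(p)\le1$, every parameter set $\mathcal E$ satisfies

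$$E_0[\Pi(\mathcal E\mid\mathcal D_n);\,D_n\ge e^{-t}]\le e^t\,\Pi(\mathcal E).\tag{7}$$

**Proposition 1**—There are $C,C_1,\epsilon_1>0$, depending only on the prior, such that the following holds for every $k$, every design and every measurable $p_0$. Let $n\ge2$, $\epsilon\le\epsilon_1$, $u=n\epsilon^2\ge2\log n$ and $\bar\epsilon=C_1\epsilon\{\log(1/\epsilon)\}^{(k+1)/2}$. Then

$$E_0\big[\Pi(V\le u,\ h_Q(p,p_0)>\bar\epsilon\mid\mathcal D_n);\,D_n\ge e^{-u/2}\big]\le Ce^{-u/2}.$$

*Proof. Step 1.* Fix any $2n$ points of the cube. We construct $\mathcal P\subset[0,1]^{2n}$ with

$$\log|\mathcal P|\le Cu\{\log(1/\epsilon)\}^{k+1}\tag{8}$$

such that $\Pi(\mathcal E)\le Ce^{-u}$. Here $\mathcal E$ is the event that $V\le u$ and no member of $\mathcal P$ is within $\epsilon^2$ of $p$ at all $2n$ points.

Let $N=\lceil\epsilon^{-2}\rceil-1\le n$ and $t_l=H_\xi^{-1}(l/(N+1))/\sqrt\alpha$ for $l\le N$. Then $J(W_A(x))/(N+1)$ is within $\epsilon^2$ of $p(x)$. By (5), at a cost $Ce^{-u}$ we may assume $|\log\alpha|\le Cu$ and $\min_dA_d\ge e^{-Cu}$. On $\{V\le u\}$, the vector $A$ then lies in one of at most $(Cu)^k$ dyadic boxes $[B,2B]$ with $\prod\lceil B_d\rceil\le u$.

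Let $\Phi$ be the standard normal distribution function. Each $\Phi(t_l)$ is 1-Lipschitz in $\log\alpha$ and nonincreasing in $\xi$. For fixed $\alpha$, the sup-distance between two vectors $(\Phi(t_l))_l$ is therefore at most the difference of their coordinate sums, which lie in $[0,N]$. It follows that these vectors have an $e^{-2u}$-net of size at most $e^{Cu}$. Given $\theta$, replacing the thresholds by those of the nearest net point changes some label with probability at most $2nNe^{-2u}\le2e^{-u}$.

Apply Lemma 3 to each box and each net point, with $L=C_2\log(1/\epsilon)$ and $r=C_3uL^k$. Here $\ell\le\log(2e\epsilon^{-4})$. For large $C_2$ and $C_3$ we have $L\ge C_*\ell$ and $c_*rL\ge u$, and Lemma 2 gives the eigenvalue condition. For small $\epsilon_1$ we have $r\le2n$. The union of the lists, divided by $N+1$, is the required $\mathcal P$.

*Step 2.* We combine a ghost sample (Vapnik and Chervonenkis, 1971) with upper brackets (Barron et al., 1999) and square roots of likelihood ratios (Walker, 2004). For a random design let $(X_i')$ be an independent copy of $(X_i)$. For a fixed design let $X_i'=X_i$. Let $\Sigma(p)$ be the sum of $h^2(p,p_0)$ over these $2n$ points.

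If $h_Q(p,p_0)>\bar\epsilon$, then $\Sigma(p)\ge n\bar\epsilon^2/2$ with probability at least $1/2$ given the data. This is immediate for a fixed design. For a random design it follows from Chebyshev's inequality, since $h^2\le2$. It therefore suffices to bound the expected posterior mass of $\{V\le u,\ \Sigma(p)\ge n\bar\epsilon^2/2\}$ on $\{D_n\ge e^{-u/2}\}$.

Generate the $n$ pairs first, and then let independent fair coins decide which member of each pair is observed. Condition on the pairs, and take $\mathcal P$ and $\mathcal E$ from Step 1. As in (7), $\mathcal E$ contributes at most $Ce^{-u/2}$.

For $\pi\in\mathcal P$ put $\bar\pi=(\pi+\epsilon^2)/(1+2\epsilon^2)$. Consider the group of $p$ that are within $\epsilon^2$ of $\pi$ and have $\Sigma(p)\ge n\bar\epsilon^2/2$. Its members satisfy $R_n(p)\le e^{2u}R_n(\bar\pi)$, and $h^2(p,\bar\pi)\le4\epsilon^2$ at each point. If the group is nonempty, then $\Sigma(\bar\pi)\ge n\bar\epsilon^2/4-8u$. On $\{D_n\ge e^{-u/2}\}$ its posterior mass is at most

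$$\min\{1,e^{5u/2}R_n(\bar\pi)\}\le e^{5u/4}R_n(\bar\pi)^{1/2}.$$

Averaging over the coins and the responses gives $ER_n(\bar\pi)^{1/2}\le e^{-\Sigma(\bar\pi)/4}$. All groups together thus contribute at most $|\mathcal P|\exp(4u-n\bar\epsilon^2/16)$. By (8), this is at most $e^{-u}$ for large $C_1$. ∎

*Proof of Theorem 2.* By (6), $D_n\ge e^{-3n\epsilon^2}$ except with probability $e^{-n\epsilon^2}$. Apply Proposition 1 with $u=C_4n\epsilon^2$, where $C_4\ge6$ is large. It remains to bound the posterior mass of $\{V>u\}$.

If $k\le2$, then $V\le2+\sum_dA_d^2$, so $\Pi(V>u)\le Ce^{-cu}$ and (7) applies. For the modified prior of Remark 3 the same bound holds in every dimension, because $V\le C(1+\sum_dA_d^k)$. Proposition 1 used only the second part of (5), which that prior also satisfies.

Under (D)(ii), choose a Borel set $E$ on which $Q$ has a bounded Lebesgue density and $p_0$ is not $Q$-almost everywhere constant. Let $G=(p_0-\bar p)1_E$, where $\bar p$ is the $Q$-average of $p_0$ on $E$. Then $|G|\le1$, $\int G\,dQ=0$ and $3\tau:=\int Gp_0\,dQ>0$. Given $\theta$, the prior mean of $p(x)$ does not depend on $x$. Lemma 4 therefore gives $\Pi(\int Gp\,dQ>\tau\mid\theta)\le e^{-cV}$.

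Consider the test that rejects when $n^{-1}\sum G(X_i)Y_i\le2\tau$. By Hoeffding's inequality, its error probability is at most $e^{-n\tau^2/2}$ under $p_0$ and under every $p$ with $\int Gp\,dQ\le\tau$. Hence

$$E_0[\Pi(V>u\mid\mathcal D_n);\,D_n\ge e^{-3n\epsilon^2}]\le e^{-n\tau^2/2}+e^{3n\epsilon^2}(e^{-n\tau^2/2}+e^{-cu}).$$

Choose $C_4$ large and then $\epsilon_0$ small. ∎

*Proof of Corollary 1.* Fix a small $\epsilon$, and clip $p_0$ to $[\eta,1-\eta]$ with $\eta=\epsilon^2/8$. For the clipped function, the integrand defining $\mathcal B(\epsilon)$ is at most $2\eta$. That integrand is uniformly Lipschitz in $p\in[\eta/2,1-\eta/2]$. For a random design, approximate the clipped function in $L^1(Q)$ by a continuous function with values in $[\eta,1-\eta]$. For a fixed design it is already continuous.

In both cases $\mathcal B(\epsilon)$ contains a sup-norm ball, not depending on $n$, around a continuous function with values in $(0,1)$. This ball has positive prior mass because $W_A$ has full support in $C[0,1]^k$. Apply Theorem 2 and the Borel–Cantelli lemma, and let $\epsilon$ be arbitrarily small. ∎

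## Appendix C. Proof of Theorem 1

### C.1 Upper Bound

For small $\delta>0$, put

$$m_d=\lceil\delta^{-1/s_d}\rceil,\qquad M=\prod_dm_d,\qquad L=\max(1,m_1/\sqrt M),\qquad\Lambda=L\log(1/\delta).$$

Then $ML\asymp\delta^{-\gamma}$. Call axis $d$ *trigonometric* if $m_d>L$, and set $B_d=m_d/\sqrt L$. Otherwise call it *polynomial*, and set $B_d=e^{-\Lambda/m_d}\le\delta$. Using very small $A_d$ extends the freezing of irrelevant coordinates in Castillo and Randrianarisoa (2024).

**Lemma 5**—Let $f$ range over a bounded subset of $C^s$. There is $C'$ such that, for every sufficiently large constant $C_0$, all small $\delta$, and all

$$B\le A\le2B,\qquad e^{C_0\Lambda}\le\sqrt\alpha\le2e^{C_0\Lambda},\tag{9}$$

we have

$$P(\|\sqrt\alpha W_A-f\|_\infty\le C'\delta)\ge\exp[-C\delta^{-\gamma}\{\log(1/\delta)\}^{k+1}].$$

The prior probability of (9) has a lower bound of the same form.

*Proof.* The prior probability of (9) is at least $\exp(-C\sum_dB_d^2-C\Lambda)$, and $B_d^2\le ML$. This proves the last assertion.

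*Approximation.* We use two classical families of linear operators $P_m$ on $C[0,1]$, obtained from de la Vallée Poussin means (DeVore and Lorentz, 1993). Both have bounded norms and satisfy $\|g-P_mg\|_\infty\le Cm^{-s_d}\|g\|_{C^{s_d}}$. The first reproduces constants and takes values in the algebraic polynomials of degree at most $2m$. The second, applied after a linear extension to a periodic function, takes values in the trigonometric polynomials of period 4 and degree at most $2m$. Let $\mathbb H_d$ be the reproducing kernel Hilbert space of $e^{-A_d^2(x-x')^2}$.

On a polynomial axis put $T_dg=e^{-A_d^2x^2}P_{m_d}g$, using the first family. The multiplier differs from one by at most $4\delta^2$. The monomial coefficients of $P_{m_d}g$ are at most $C^{m_d}\|g\|_\infty$. By (2), for $j\le2m_d$,

$$\|e^{-A_d^2x^2}x^j\|_{\mathbb H_d}\le\sqrt{j!}\,(\sqrt2A_d)^{-j}\le e^{C\Lambda}.$$

On a trigonometric axis put $T_dg=\zeta P_{m_d}g$, using the second family, where

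$$\zeta(x)=\pi^{-1/2}A_d\int_{-1}^2e^{-A_d^2(x-y)^2}dy.$$

Since $A_d^2>m_d\ge\delta^{-1/s_d}$ and $s_d<\infty$, we have $0\le1-\zeta\le e^{-A_d^2}\le\delta$ on $[0,1]$. By the spectral formula, $e^{i\omega x}e^{-A_d^2(x-y)^2}$ has norm at most $e^{\omega^2/(4A_d^2)}$ in the complexification of $\mathbb H_d$. Thus $\|\zeta e^{i\omega x}\|_{\mathbb H_d}\le2A_de^{CL}\le e^{C\Lambda}$ for $|\omega|\le\pi m_d$.

In both cases $T_d$ is uniformly bounded in the sup-norm and has error at most $C\delta$ on the sections of $f$. Telescoping shows that $\tilde f=(T_1\otimes\dots\otimes T_k)f$ satisfies $\|\tilde f-f\|_\infty\le C\delta$. Expanding $\tilde f$ in at most $CM$ tensor products bounds its norm in $\bigotimes_d\mathbb H_d$ by $e^{C\Lambda}$. For large $C_0$ this is at most $\sqrt\alpha$. The Cameron–Martin formula and symmetry then give

$$P(\|\sqrt\alpha W_A-\tilde f\|_\infty\le\delta)\ge e^{-1/2}P(\|W_A\|_\infty\le e^{-(C_0+2)\Lambda}).$$

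*Small ball.* Cut each trigonometric axis into $\lceil A_d/\sqrt L\rceil\le3m_d/L$ equal intervals, and leave the other axes uncut. Let $b_d=\Lambda$ on trigonometric axes and $b_d=m_d$ on polynomial axes. On each cell, the factors in (2) satisfy

$$|\phi_j|\le\exp\{2\Lambda-j\Lambda/(2b_d)\}.$$

This follows from (3) in the first case, and from $|\phi_j|\le(\sqrt2A_d)^j$ in the second.

Put $y_\nu=\Lambda\sum_d\nu_d/b_d\ge\sum_d\nu_d$. Require $|Z_\nu|\le\exp(-C_5\Lambda+y_\nu/4)$ for all $\nu$ and all cells. Then $\|W_A\|_\infty\le5^ke^{(2k-C_5)\Lambda}$, which suffices for large $C_5$. By the inequality of Šidák (1967), the probability that centered jointly Gaussian variables all lie in given symmetric intervals is at least the product of the separate probabilities.

In each cell, at most $C\prod b_d$ indices have $y_\nu\le8C_5\Lambda$, and each costs at most $C\Lambda$ in negative log probability. For the other indices the interval has half-width at least $e^{y_\nu/8}$, so their total cost is at most $C\sum_\nu e^{-y_\nu/8}\le C$. The number of cells times $\prod b_d$ is at most $CM\{\log(1/\delta)\}^k$. The total cost is therefore at most $CML\{\log(1/\delta)\}^{k+1}$. ∎

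*Proof of Theorem 1(a).* We exhibit an event on which, at every point,

$$\frac{(p-p_0)^2}{p(1-p)}\le C\delta^{2/\kappa}.\tag{10}$$

If $\xi_0<0$, require $\xi\in[\xi_0,\xi_0+\delta]$ and $0\le w-w_0\le2C'\delta$. By monotonicity, $p_0\le p\le1-c$, so the left side of (10) is at most $C(\sqrt p-\sqrt{p_0})^2$. Now $\sqrt p$ is a Lipschitz function of $v_+^a$, where $v=1-\xi w$ and $a=-1/(2\xi)$. For bounded $v$, this power is Lipschitz in $a$ near $a_0=-1/(2\xi_0)$. At $a=a_0$ it is Hölder in $v$ of order $\min(1,a_0)=1/\kappa$. This gives (10).

If $\xi_0>0$, require $\xi\in[\xi_0-\delta,\xi_0]$ and $0\le w_0-w\le2C'\delta$. Then $c\le p\le p_0$, so the left side of (10) is at most $C(\sqrt{1-p}-\sqrt{1-p_0})^2$. The function $\sqrt{1-p}=\exp(-v_+^{-1/\xi}/2)$ is locally Lipschitz in $(\xi,v)\in(0,\infty)\times\mathbb R$, which gives (10).

If $\xi_0=0$, either event works, because $p_0$ is bounded away from zero and one and the link is smooth in $(\xi,w)$ on the relevant range.

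The interval for $\xi$ has prior mass at least $c\delta$. Apply Lemma 5 to $f=w_0\pm C'\delta$ with $\delta=n^{-\kappa\rho}$, so that $\delta^{-\gamma}=n^{1-2\rho}$. For large $n$ we obtain

$$\Pi(\mathcal B(\epsilon_n))\ge e^{-n\epsilon_n^2},\qquad\epsilon_n=Cn^{-\rho}(\log n)^{(k+1)/2}.\tag{11}$$

Theorem 2 and the Borel–Cantelli lemma complete the proof. ∎

### C.2 Lower Bound

At level $j$, put $m_d=\lceil2^{j/s_d}\rceil$, $M=\prod m_d$ and $a_j=2^{-j}j^{-2s_1}$. Divide the slab $[1/(j+1),1/j]\times[0,1]^{k-1}$ into $M$ equal boxes, with $m_d$ along axis $d$. The *core* of a box is the set of its points with relative position in $[1/4,3/4]^k$.

Fix a smooth $\psi:\mathbb R\to[0,1]$ with compact support in $(0,1)$ and equal to one on $[1/4,3/4]$. On box $b$, let $\psi_{jb}$ be the product of rescaled copies of $\psi$ over the axes with $s_d<\infty$. For $\sigma_{jb}\in\{0,1\}$, define

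$$g=\sum_{j\ge j_0}a_j\sum_b\sigma_{jb}\psi_{jb}.\tag{12}$$

The summands are supported in nonoverlapping boxes and have uniformly bounded $C^s$ norms. Their derivatives of order below $s_d$ along axis $d$ tend to zero with $j$. Hence $g\in C^s$, and $0\le g\le a_{j_0}$.

Given $q_j\in(0,1)$, call a point $x$ in the core of box $b$ a *mismatch* if $1\{p(x)\ge q_j\}\ne\sigma_{jb}$. Let $\mathcal M_j$ be the event that mismatches occupy at most one eighth of the total core volume at level $j$.

**Lemma 6**—There are $C_6,c_6>0$ such that, for any $(q_j)$ and all large $j$, a nonzero $\sigma_j\in\{0,1\}^M$ can be chosen with the following properties.

(i) $\Pi(\mathcal M_j)\le4e^{-M/8}$.

(ii) For every $d$ and every integer $L\in[C_6,c_6m_d]$,

$$\Pi(\mathcal M_j,\ A_d\le c_6m_d/\sqrt L)\le Ce^{-cML}.$$

*Proof.* Let $\hat\sigma$ be the vector of the indicators $1\{p\ge q_j\}$ at the box centers. Let $\mathcal C$ be the event that $\hat\sigma$ and $\sigma_j$ differ in at most $M/4$ places. On $\mathcal M_j$, at least half of the relative positions in the core give a grid with at most $M/4$ mismatches. By stationarity,

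$$\Pi(\mathcal M_j\mid\theta)\le2\,\Pi(\mathcal C\mid\theta).$$

Draw $\sigma_j$ uniformly. By Hoeffding's inequality, it lies within Hamming distance $M/4$ of a given vector with probability at most $e^{-M/8}$. Markov's inequality shows that (i) holds with probability at least $1/2$.

Next, $\hat\sigma$ is the label vector of $W_A+t$ for the single threshold zero, where $t=-H_\xi^{-1}(q_j)/\sqrt\alpha$. Take $r=c_7M$, with $c_7$ so small that $15r\log(eM/r)\le M/16$. The centers lie on $M/m_d$ lines parallel to axis $d$. Suppose that $B_d\le c_6m_d/\sqrt L$ and $C_6\le L\le c_6m_d$. By Lemma 2, the number of eigenvalues of $K_{4B}$ above $e^{-L}$ is at most $Cc_6M+Me^{-C_6}$. For suitable $c_6$ and $C_6$ this is at most $r$, and $L\ge C_*\log(eM/r)$. Lemma 3 gives a list of size at most $e^{M/16}$, valid for all $t$, with failure probability at most $2e^{-cML}$.

Form these lists for all such $d$ and $L$, and all such dyadic $B$ with $\max_{d'}|\log B_{d'}|\le M^3$. Their number is polynomial in $M$. With probability tending to one, $\sigma_j$ is nonzero and farther than $M/4$ from every member of every list. In that case $\mathcal C$ forces $\hat\sigma$ out of the relevant list. By (5), the omitted values of $A$ have prior probability at most $Ce^{-cM^3}$, and $ML\le M^2$. Hence some $\sigma_j$ satisfies both (i) and (ii). ∎

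*Proof of Theorem 1(b).* Let the base level be $b_0=0$ if $\xi_0\ge-1/2$, and $b_0=1/\xi_0$ otherwise. Put $q_j=H_{\xi_0}(b_0+a_j/2)$. Choose the $\sigma_j$ by Lemma 6, take $j_0$ large, and let $w_0=b_0+g$. The resulting $p_0$ is nonconstant.

We claim that

$$\Pi(\mathcal M_j)\le C\exp(-c2^{j\gamma}).\tag{13}$$

If $\gamma=S$, this is Lemma 6(i). Otherwise $L=\lceil m_1/\sqrt M\rceil$ tends to infinity and is at most $\sqrt{m_1}+1$. By Lemma 6(ii) and (5),

$$\Pi(\mathcal M_j)\le Ce^{-cML}+Ce^{-cm_1^2/L}\le Ce^{-cm_1\sqrt M},$$

which is (13).

Let $j$ be the least integer with $2^{j\gamma}\ge n^{1-2\rho}(\log n)^{k+2}$. Then (6), (7), (11) and (13), with the Borel–Cantelli lemma, show that $\Pi(\mathcal M_j\mid\mathcal D_n)\to0$ almost surely.

On a core, $p_0$ equals $H_{\xi_0}(b_0)$ or $H_{\xi_0}(b_0+a_j)$. At a mismatch, $q_j$ lies between $p$ and $p_0$, so

$$h(p,p_0)\ge h(q_j,p_0)\ge ca_j^{1/\kappa}.$$

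For $\xi_0\ge-1/2$, the last inequality holds because $H_{\xi_0}'(0)>0$. For $\xi_0<-1/2$, it holds because $H_{\xi_0}(b_0+a)\sim(|\xi_0|a)^{2/\kappa}$ as $a\downarrow0$.

Outside $\mathcal M_j$ the mismatches have $Q$-measure at least $cj^{-2}$. Since $(1-2\rho)/\gamma=\kappa\rho$, we conclude that $h_Q(p,p_0)\ge ca_j^{1/\kappa}/j>n^{-\rho}(\log n)^{-C}$ there. ∎

## Appendix D. Proof of Theorem 3

A rapidly oscillating path can imitate fair coin tosses, as in Diaconis and Freedman (1993). We arrange for one part of the design to demand short length-scales, which then produce this imitation on another part.

By setting further coordinates to zero, we may take $k=3$. By dilation, we may work in $[0,2]^3$. Let $Q$ be the equal mixture of the uniform distributions on the separated sets

$$F_0=[0,1]^3,\qquad F_1=[0,1]^2\times\{2\},\qquad F_2=[0,1]\times\{2\}\times[0,1].$$

On each of $F_1$ and $F_2$, the prior restricts to a two-dimensional GP-GEV prior. For each, construct $g$ by (12) and Lemma 6, with $s=(1/4,1/4)$, $q_j=(1+a_j)/2$ and $0\le g\le1/4$. Set $p_0=1/2+g$ there, and $p_0=1/2$ on $F_0$. Extend $p_0$ continuously with values in $[1/2,3/4]$.

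*Step 1: $D_n\ge\exp(-n^{0.81})$ with probability tending to one.* Put $\delta=n^{-1/10}$ and $m=\lceil n^{2/5}\rceil$. Call a design point in $F_0$ *isolated* if no other design point is within distance $2(\log n)/m$. Let $n_0$ and $n_1$ count the isolated and the other points of $F_0$. Since $En_1\le Cn^{4/5}(\log n)^3$, we may assume $n_1\le n^{0.805}$.

Condition on the design and on the responses in $F_0$. Let $\mathcal G$ be the set of $p$ such that:

- $|p-p_0|\le C\delta$ at the design points in $F_1\cup F_2$;
- $|p(X_i)-Y_i|\le1/n$ at the isolated points;
- $p\in[1/4,3/4]$ at the other design points in $F_0$.

We bound $\Pi(\mathcal G)$ from below. Fix a compact set $\Xi$ with $\Pi_\xi(\Xi)>0$. Choose $C_7$ so that $|H_\xi^{-1}(q)|\le n^{C_7}$ for $\xi\in\Xi$, $q\in[1/n,1-1/n]$ and large $n$. Restrict to

$$\xi\in\Xi,\qquad A\in[m,2m]^3,\qquad\delta^{-C_0}\le\sqrt\alpha\le2\delta^{-C_0},$$

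with $C_0$ large. This set has prior probability at least $\exp(-Cn^{4/5})$.

For a white noise $\mathbb W$, and with $Ax=(A_dx_d)_d$, we can write

$$W_A(x)=(4/\pi)^{3/4}\int e^{-2|Ax-y|^2}\,\mathbb W(dy).$$

Let $\tilde w(x)$ be $\sqrt\alpha$ times the same expression with the integral restricted to $|Ax-y|\le\log n$. The omitted part of $W_A(x)$ has variance at most $e^{-(\log n)^2}$. Hence $\max_i|w(X_i)-\tilde w(X_i)|\le\delta$, except with probability $e^{-n^2}$. Given $\theta$, the following events use disjoint parts of the white noise and are independent.

- On each of $F_1$ and $F_2$, $|\tilde w-H_\xi^{-1}(p_0)|\le(C'+1)\delta$ at the design points. By Lemma 5 with $\gamma=8$ and $L=1$, each event has probability at least $\exp\{-Cn^{4/5}(\log n)^3\}$.
- At each isolated point, $(2Y_i-1)\tilde w(X_i)\ge n^{C_7}+1$. For large $C_0$, each event has probability at least $(1-1/n)/2$.
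- At all other design points in $F_0$, $|\tilde w|\le\delta$. By Šidák's inequality, this has probability at least $n^{-Cn_1}$.

Since $H_\xi(0)=1-e^{-1}\in(1/4,3/4)$, these events and the bound on $w-\tilde w$ imply $p\in\mathcal G$. The error probability $e^{-n^2}$ is negligible against their product. Thus

$$\Pi(\mathcal G)\ge2^{-n_0}\exp(-Cn^{0.805}\log n).$$

On $\mathcal G$, the observations in $F_0$ contribute a factor of at least $2^{n_0-n_1}/4$ to $R_n(p)$. Apply the argument for (6) to the remaining responses, on which $\mathcal G$ does not depend. With probability tending to one,

$$D_n\ge2^{n_0-n_1-2}\,\Pi(\mathcal G)\,e^{-Cn\delta^2}\ge\exp(-n^{0.81}).$$

*Step 2.* Let $U=\{p:\int|p-p_0|\,dQ<0.01\}$. By Step 1 and (7), any set of prior probability at most $C\exp(-cn^{0.82})$ has posterior probability tending to zero.

Wherever $W_A\ge0$, we have $p-1/2\ge1/2-e^{-1}>0.13$. On $U$, this can occur on at most a quarter of $F_0$. Lemma 4 gives $\Pi(U\mid\theta)\le e^{-cV}$, so $U\cap\{V>n^{0.82}\}$ is negligible.

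Rescaling to the unit cube increases $V$ by a factor of at most eight. Proposition 1 with $u=8n^{0.82}$ therefore shows that

$$\{V\le n^{0.82},\ h_Q(p,p_0)>Cn^{-0.09}(\log n)^2\}$$

is negligible as well.

On the rest of $U$, we have $h_Q(p,p_0)\le Cn^{-0.09}(\log n)^2$ and $A_d\le n^{0.274}$ for some $d$. Choose $j$ with $2^{4j}\asymp n^{0.35}$. If $\mathcal M_j$ failed on $F_1$ or $F_2$, then $h_Q(p,p_0)\ge ca_j/j\ge n^{-0.0875}(\log n)^{-C}$, which is impossible for large $n$. So $\mathcal M_j$ holds on both.

Axis $d$ is parallel to at least one of these two squares. Apply Lemma 6(ii) there, with $m_d\asymp n^{0.35}$, $M\asymp n^{0.7}$ and $L=\lceil n^{0.15}\rceil$. Since $c_6m_d/\sqrt L\asymp n^{0.275}$, the rest of $U$ has prior probability at most $C\exp(-cn^{0.85})$, and it too is negligible. ∎

## References

- Aronszajn N. Theory of reproducing kernels. *Transactions of the American Mathematical Society*. 1950; 68:337–404.
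- Barron A, Schervish MJ, Wasserman L. The consistency of posterior distributions in nonparametric problems. *The Annals of Statistics*. 1999; 27:536–561.
- Bhattacharya A, Pati D, Dunson D. Anisotropic function estimation using multi-bandwidth Gaussian processes. *The Annals of Statistics*. 2014; 42:352–381.
- Birgé L. On estimating a density using Hellinger distance and some other strange facts. *Probability Theory and Related Fields*. 1986; 71:271–291.
- Castillo I. Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*. 2008; 2:1281–1299.
- Castillo I, Randrianarisoa T. Deep horseshoe Gaussian processes. arXiv:2403.01737. 2024.
- Chen WK, Dafnis N, Paouris G. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Advances in Mathematics*. 2015; 280:643–689.
- Coram M, Lalley SP. Consistency of Bayes estimators of a binary regression function. *The Annals of Statistics*. 2006; 34:1233–1269.
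- DeVore RA, Lorentz GG. *Constructive Approximation*. Springer; 1993.
- Diaconis P, Freedman DA. Nonparametric binary regression: a Bayesian approach. *The Annals of Statistics*. 1993; 21:2108–2137.
- Dudley RM. Central limit theorems for empirical measures. *The Annals of Probability*. 1978; 6:899–929.
- Ghosal S, Roy A. Posterior consistency of Gaussian process prior for nonparametric binary regression. *The Annals of Statistics*. 2006; 34:2413–2429.
- Janz D, Akhavan A, Tsybakov AB. Maximum effective dimension and information gain. arXiv:2608.24450. 2026.
- Li D, Wang X, Lin L, Dey DK. Flexible link functions in nonparametric binary regression with Gaussian process priors. *Biometrics*. 2016; 72:707–719.
- Sauer N. On the density of families of sets. *Journal of Combinatorial Theory, Series A*. 1972; 13:145–147.
- Šidák Z. Rectangular confidence regions for the means of multivariate normal distributions. *Journal of the American Statistical Association*. 1967; 62:626–633.
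- Smith RL. Maximum likelihood estimation in a class of nonregular cases. *Biometrika*. 1985; 72:67–90.
- Tang T, Wu N, Cheng X, Dunson D. Adaptive Bayesian regression on data with low intrinsic dimensionality. arXiv:2407.09286. 2024.
- van der Vaart AW, van Zanten JH. Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *The Annals of Statistics*. 2009; 37:2655–2675.
- Vapnik VN, Chervonenkis AY. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*. 1971; 16:264–280.
- Walker S. New approaches to Bayesian consistency. *The Annals of Statistics*. 2004; 32:2028–2043.
- Wang X, Dey DK. Generalized extreme value regression for binary response data: An application to B2B electronic payments system adoption. *The Annals of Applied Statistics*. 2010; 4:2000–2023.
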